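\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\al}{\alpha}
\newcommand{\si}{\sigma}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\cm}{\mathrm c}

\begin{document}

\title{Moduli of smoothness of the quantum $f$-entropy\\ with respect to the trace distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For continuous convex $f$, the modulus of continuity of the quantum $f$-entropy with respect to the trace distance is known exactly, and it is attained at commuting states. We ask what happens when the first difference is replaced by a difference of order $n\ge2$.

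If $\pm f^{(n)}$ is a generalized Stieltjes function of order $n$, then commuting states remain extremal, provided that one extra dimension is allowed for even $n$. This yields explicit bounds for the Tsallis entropies of index $\al\in(0,n]$, including the von Neumann entropy. The bounds are exact for odd $n$, and also for even $n$ if $\al\ge1$ and the dimension is at least $3$. For general convex $f$, commuting states are extremal up to an absolute constant factor when $n=2$, but not up to any constant factor when $n\ge3$. For \emph{mixed} differences of the von Neumann entropy in dimension greater than $n$, commuting states are extremal if and only if $n\le2$, and the factor by which they fall short grows exponentially in $n$.
\end{abstract}

\section{Summary and discussion}

Let $\D_d$ be the set of all $d\times d$ density matrices, $d\ge2$, endowed with the trace distance $T(\rho,\si):=\frac12\|\rho-\si\|_1$, where $\|X\|_1:=\tr|X|$. For a Hermitian matrix $X$, we write $\la_1(X)\ge\la_2(X)\ge\cdots$ for its eigenvalues and $X_\pm:=\frac12(|X|\pm X)$. The $f$-entropy corresponding to a continuous function $f\colon[0,1]\to\mathbb R$ is
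\[
S_f(\rho):=-\tr f(\rho).
\]
The von Neumann entropy and the Tsallis entropy of index $\al>0$, $\al\ne1$, correspond to
\[
f_1(x):=x\ln x\quad\text{and}\quad f_\al(x):=\frac{x^\al-x}{\al-1}\qquad(x\ge0).
\]

For convex $f$, Pinelis \cite{pinelis} obtained the exact bound
\begin{equation}\label{eq:pin}
|S_f(\rho)-S_f(\si)|\le\Delta_{f;d}(\ep):=f(1)-f(1-\ep)-(d-1)\Big(f\Big(\frac\ep{d-1}\Big)-f(0)\Big),
\end{equation}
where $\ep=T(\rho,\si)$. The case $f=f_1$ is due to Audenaert \cite{aud07}, and more general results were given by Hanson and Datta \cite{HD}. The bound \eqref{eq:pin} is attained at commuting $\rho$ and $\si$.

The modulus of continuity is the first in the sequence of the moduli of smoothness, the $n$th of which measures the deviation of a function from polynomials of degree less than $n$ along short segments. For a function $F$ of a matrix or of a real number, put $\nabla_XF(A):=F(A+X)-F(A)$, so that
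\[
\nabla_X^nF(A)=\sum_{k=0}^n(-1)^{n-k}\binom nkF(A+kX).
\]
For $\ep\in(0,1/n]$, the $n$th modulus of smoothness of $S_f$ is
\[
\om_{n;d}(f;\ep):=\max\big\{|\nabla_X^nS_f(\rho)|\colon\ \rho,\ \rho+nX\in\D_d,\ \ T(\rho,\rho+X)\le\ep\big\}.
\]
Steps longer than $1/n$ cannot occur. Let $\om^\cm_{n;d}(f;\ep)$ denote the same maximum over commuting $\rho$ and $X$. The questions considered here are how large these moduli are and whether commuting states still suffice.

For $n\ge2$, let $\F_n$ be the class of all continuous $f\colon[0,1]\to\mathbb R$ such that, for one of the two signs and some finite nonnegative measure $\mu$,
\begin{equation}\label{eq:F}
\pm f^{(n)}(x)=\int_{[0,1]}\frac{\mu(du)}{(1-u+ux)^n}\qquad(0<x\le1).
\end{equation}
That is, $\pm f^{(n)}$ is a generalized Stieltjes function of order $n$. We have $f_\al\in\F_n$ for all $\al\in(0,n]$: take $\mu(du)$ proportional to $u^{n-\al-1}(1-u)^{\al-1}du$ if $\al<n$, and to the point mass at $0$ if $\al=n$. By L\"owner's theorem \cite[Ch.~V]{bhatia}, each class $\F_n$ also contains every continuous function on $[0,\infty)$ whose derivative is operator monotone on $(0,\infty)$.

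\begin{theorem}\label{th:main}
Let $n\ge2$, $f\in\F_n$, and $\ep\in(0,1/n]$. Then
\begin{align*}
\om_{n;d}(f;\ep)&=\om^\cm_{n;d}(f;\ep)&&\text{if $n$ is odd,}\\
\om^\cm_{n;d}(f;\ep)\le\om_{n;d}(f;\ep)&\le\om^\cm_{n;d+1}(f;\ep)&&\text{if $n$ is even.}
\end{align*}
\end{theorem}

All proofs are deferred to Section~\ref{proofs}. For the Tsallis entropies, the proof of Theorem~\ref{th:main} leads to the following counterparts of \eqref{eq:pin}.

\begin{corollary}\label{cor:Ts}
Let $n\ge2$ and $f=f_\al$ with $0<\al\le n$. Suppose that $\rho,\rho+nX\in\D_d$, and put $\ep:=T(\rho,\rho+X)$. Then
\begin{equation}\label{eq:Ts}
|\nabla_X^nS_f(\rho)|\le
\begin{cases}
|\nabla^n_{\ep}\Delta_{f;d}(0)|&\text{if $n$ is odd and }\al\le1,\\
|\nabla^n_{-\ep}\Delta_{f;d}(1)|&\text{if $n$ is odd and }\al\ge1,\\
2\,|\nabla^n_\ep f(0)|&\text{if $n$ is even and }\al\ge1,\\
\big(\lfloor\frac d2\rfloor^{1-\al}+\lceil\frac d2\rceil^{1-\al}\big)|\nabla^n_\ep f(0)|&\text{if $n$ is even and }\al<1.
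\end{cases}
\end{equation}
For each $\ep\in(0,1/n]$, the first two bounds are attained, and so is the third if $d\ge3$. The value of the fourth bound is attained in dimension $d+1$, and in dimension $d$ if $\ep=1/n$.
\end{corollary}

So, the exact bounds of odd orders are differences of the very function $\Delta_{f;d}$ that appears in \eqref{eq:pin}. They are taken at the left end of $[0,1]$ for $\al\le1$ and at the right end for $\al\ge1$. For the von Neumann entropy, the bounds \eqref{eq:Ts} do not depend on $d$. In particular, $\om_{n;d}(f_1;\ep)=2\gamma_n\ep$ for even $n$ and $d\ge3$, where
\[
\gamma_n:=|\nabla_1^nf_1(0)|=\int_0^\infty(1-e^{-t})^n\,\frac{dt}{t^2}.
\]
Here $\gamma_2=2\ln2$, $\gamma_3=\ln\frac{64}{27}<1$, and $\gamma_n$ decreases to $0$.

The closest earlier results concern $n=2$, when $-\frac12\nabla_X^2S_f(\rho)$ is the quantum Jensen divergence between $\rho$ and $\rho+2X$. In that case, the third bound in \eqref{eq:Ts} is due to Bri\"et and Harremo\"es \cite{BH} for $\al=1$ (see also \cite{aud14}), and to Liu and Wang \cite[Theorem~4.1]{LW} for $1<\al\le2$. Commuting states with $0<\al\le2$ were treated in \cite{BH}.

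As for higher orders, Frenkel \cite{frenkel} found integral formulas for the directional derivatives of the von Neumann entropy, which could also be used in the case $\al=1$ of Corollary~\ref{cor:Ts}. Hein\"avaara \cite{hein} showed that, for even $n$, the function $t\mapsto\tr f(A+tX)$ inherits from $f$ the nonnegativity of the $n$th derivative. The trace estimates in \cite{PSS,AP} involve $\sup|f^{(n)}|$, which is infinite for $f_1$.

Next, let us allow the $n$ steps to have different directions. Say that $(\rho;X_1,\dots,X_n)$ is \emph{admissible} if $\rho+\sum_{i\in U}X_i\in\D_d$ for all $U\subseteq\{1,\dots,n\}$. The mixed modulus of smoothness of the von Neumann entropy is
\[
\Omega_{n;d}(\ep):=\max|\nabla_{X_1}\cdots\nabla_{X_n}S_{f_1}(\rho)|,
\]
where the maximum is over all admissible tuples with $\frac12\|X_i\|_1\le\ep$ for all $i$. Let $\Omega^\cm_{n;d}(\ep)$ be the same maximum over commuting tuples.

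\begin{theorem}\label{th:mixed}
\emph{(i)} Let $f=f_\al$ with $1\le\al\le2$. If $(\rho;X,Y)$ is admissible, $\ep:=\frac12\|X\|_1$, and $\delta:=\frac12\|Y\|_1$, then
\begin{equation}\label{eq:mixed2}
|\nabla_X\nabla_YS_f(\rho)|\le2\big(f(\ep+\delta)-f(\ep)-f(\delta)\big).
\end{equation}
This bound is attained at commuting matrices if $d\ge3$ and $\ep+\delta\le1$. In particular, $\Omega_{2;d}(\ep)=\Omega^\cm_{2;d}(\ep)=4\ep\ln2$ for $d\ge3$ and $\ep\in(0,1/2]$.

\emph{(ii)} If $n\ge3$, $d\ge n+1$, and $\ep\in(0,1/n]$, then
\begin{equation}\label{eq:mixed}
\Omega^\cm_{n;d}(\ep)\le2\gamma_n\,\ep<\frac{2^{n+1}}{n^2-1}\,\ep\le\Omega_{n;d}(\ep)\le\frac{2^n\,n}{\lfloor n/2\rfloor^2}\,\ep.
\end{equation}
\end{theorem}

Thus, the best dimension-free constant tends to $0$ as $n\to\infty$ for probability vectors, whereas for density matrices it is $2^n$ up to a polynomial factor. By Theorem~\ref{th:main}, this gap cannot be seen along any single line of states.

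Finally, since \eqref{eq:pin} requires only convexity, one may ask how much of Theorem~\ref{th:main} survives under that condition. Let $C_n\in[1,\infty]$ be the least constant such that $\om_{n;d}(f;\ep)\le C_n\,\om^\cm_{n;d}(f;\ep)$ for all continuous convex $f$, all $d\ge2$, and all $\ep\in(0,1/n]$. By \eqref{eq:pin}, $C_1=1$.

\begin{theorem}\label{th:convex}
\emph{(i)} Let $f\colon[0,1]\to\mathbb R$ be continuous and convex, let $\ep\in(0,1/2]$, and put
\[
W:=\max\Big(\max_{0\le x\le1-2\ep}\nabla_\ep^2f(x),\ \max_{k\in\{1,\dots,d-1\}}k\,\nabla^2_{\ep/k}f(0)\Big).
\]
Then $W\le\om^\cm_{2;d}(f;\ep)\le\om_{2;d}(f;\ep)\le29\,W$.

\emph{(ii)} One has $1.08<C_2\le29$, and $C_n=\infty$ for all $n\ge3$.
\end{theorem}

\begin{remark}
The extra dimension in Theorem~\ref{th:main} is needed already for $f=f_1$ and $n=d=2$. Let $\ep=(1-\delta)/2$ with $\delta\downarrow0$. Two pure states at distance $1-\delta$ show that $\om_{2;2}(f_1;\ep)\ge2\ln2-O(\delta)$. In the commuting case, by convexity, the segment may be taken as long as possible. Its ends are then $\diag(a,1-a)$ and $\diag(1-b,b)$ with $a+b=\delta$, whence $\om^\cm_{2;2}(f_1;\ep)\le2\ln2-\delta\ln\frac1\delta$.
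\end{remark}

\begin{remark}
We do not determine the value of $C_2$ or the exact power of $n$ in $\Omega_{n;d}$. Nor do we determine the exact Tsallis bounds for $\al>n$ or, in general, for even $n$ with $\al<1$ or $d=2$.
\end{remark}

\section{Proofs}\label{proofs}

The following observation will be used several times. Let $X$ be a Hermitian matrix whose positive eigenvalues are $x_1\ge\dots\ge x_p$. Let $B$ be a positive-definite matrix with $B\ge aI+bX$, where $a,b\ge0$ and $a+b>0$. Then $K:=B^{-1/2}XB^{-1/2}$ has exactly $p$ positive eigenvalues, by the law of inertia, and
\begin{equation}\label{eq:eig}
\la_j(K)\le\frac{x_j}{a+bx_j}\qquad(j=1,\dots,p).
\end{equation}
Indeed, $\langle w,Xw\rangle\ge\la_j(K)\langle w,Bw\rangle$ for all $w$ in some $j$-dimensional subspace. By the min-max principle, this subspace contains a unit vector $w$ with $\beta:=\langle w,Xw\rangle\le x_j$. Then $\beta>0$ and $\la_j(K)\le\beta/(a+b\beta)\le x_j/(a+bx_j)$.

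\begin{proof}[Proof of Theorem~\ref{th:main}]
Clearly, $\om^\cm_{n;d}\le\om_{n;d}$. Without loss of generality (wlog), the sign in \eqref{eq:F} is $+$. Then $f^{(n)}$ is nonnegative and nonincreasing.

Let $\rho_t:=\rho+tX\in\D_d$ for $t\in[0,n]$, with $X\ne0$, and put $F(t):=\tr f(\rho_t)$. As $\om^\cm$ is nondecreasing in $\ep$, wlog $\ep=\frac12\|X\|_1$. Removing the common kernel of $\rho_0$ and $\rho_n$ changes $F$ by a constant. So, we may assume that $\rho_t$ is positive definite for $t\in(0,n)$.

Let $x_1,\dots,x_p$ and $-y_1,\dots,-y_q$ be the positive and the negative eigenvalues of $X$. Let $e_1,\dots,e_q$ be orthonormal eigenvectors for the latter, and put $r_j:=\langle e_j,\rho e_j\rangle$. Then
\[
p,q\ge1,\qquad p+q\le d,\qquad \sum x_j=\sum y_j=\ep,\qquad r_j\ge ny_j,\qquad\sum r_j\le1.
\]

Fix $t\in(0,n)$. With $B_u:=(1-u)I+u\rho_t$ and $K_u:=B_u^{-1/2}XB_u^{-1/2}$, we have
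\begin{equation}\label{eq:der}
F^{(n)}(t)=\int_{[0,1]}\tr K_u^n\,\mu(du).
\end{equation}
To check this, note that $f$ differs from $\int g_u\,\mu(du)$ by a polynomial of degree less than $n$, where
\[
g_u(x):=\int_1^x\frac{(x-y)^{n-1}}{(n-1)!\,(1-u+uy)^n}\,dy.
\]
The functions $g_u$ are holomorphic for $\operatorname{Re}x>0$ and locally bounded there, uniformly in $u$. So, one may differentiate under the integral with respect to $\mu$. Modulo polynomials of degree less than $n$, we have $g_0(x)=x^n/n!$ and $g_u(x)=\frac{(-1)^{n-1}}{(n-1)!\,u^n}\ln(1-u+ux)$ for $u>0$. Now \eqref{eq:der} follows by differentiating, at $s=0$, the identity $\ln\det(B_u+suX)=\ln\det B_u+\tr\ln(I+suK_u)$.

Since $\rho_t\ge tX$ and $\rho_t\ge(n-t)(-X)$, inequality \eqref{eq:eig} applied to $X$ and to $-X$ gives
\begin{equation}\label{eq:up}
\tr(K_u)_+^n\le\sum_{j=1}^p\Big(\frac{x_j}{1-u+utx_j}\Big)^n,\qquad
\tr(K_u)_-^n\le\sum_{j=1}^q\Big(\frac{y_j}{1-u+u(n-t)y_j}\Big)^n.
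\end{equation}

We also need a lower bound on the negative part. Let $V$ be the span of $e_1,\dots,e_q$, and let $C$ be the positive-definite matrix with entries $C_{jk}:=\langle e_j,B_ue_k\rangle/\sqrt{y_jy_k}$. The min-max values of the quotient $-\langle w,Xw\rangle/\langle w,B_uw\rangle$ are the eigenvalues of $-K_u$, and those of its restriction to $V$ are the eigenvalues of $C^{-1}$. Hence $\la_j(-K_u)\ge\la_j(C^{-1})$ for $j\le q$. Since the diagonal of $C$ is majorized by its spectrum and $x\mapsto x^{-n}$ is convex on $(0,\infty)$,
\begin{equation}\label{eq:low}
\tr(K_u)_-^n\ge\tr C^{-n}\ge\sum_{j=1}^qC_{jj}^{-n}=\sum_{j=1}^q\Big(\frac{y_j}{1-u+u(r_j-ty_j)}\Big)^n.
\end{equation}

Inequalities between derivatives pass to differences. Indeed, by Rolle's theorem, if $H$ is continuous on $[0,n]$ and $n$ times differentiable on $(0,n)$, then
\begin{equation}\label{eq:mvt}
\nabla_1^nH(0)=H^{(n)}(t)\quad\text{for some }t\in(0,n).
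\end{equation}

Suppose that $n$ is even, and consider the commuting density matrices
\begin{equation}\label{eq:si}
\si_t:=\diag\big(tx_1,\dots,tx_p,\,(n-t)y_1,\dots,(n-t)y_q,\,1-n\ep\big),\qquad t\in[0,n].
\end{equation}
Their dimension is at most $d+1$, and $T(\si_0,\si_1)=\ep$. By \eqref{eq:der} and \eqref{eq:up}, $0\le F^{(n)}(t)\le\frac{d^n}{dt^n}\tr f(\si_t)$. So, by \eqref{eq:mvt},
\begin{equation}\label{eq:even}
0\le\nabla_1^nF(0)\le\sum_j\nabla^n_{x_j}f(0)+\sum_j\nabla^n_{y_j}f(0)\le\om^\cm_{n;d+1}(f;\ep).
\end{equation}

Suppose now that $n$ is odd. By \eqref{eq:der}, \eqref{eq:up}, and \eqref{eq:low},
\begin{equation}\label{eq:odd}
F^{(n)}(t)\le\sum_jx_j^nf^{(n)}(tx_j)-\sum_jy_j^nf^{(n)}(r_j-ty_j).
\end{equation}
Increase $r_1$ so as to make $\sum r_j=1$. This does not decrease the right-hand side of \eqref{eq:odd}, which then becomes the $n$th derivative of $\tr f$ along the density matrices
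\[
\diag(tx_1,\dots,tx_p,\,r_1-ty_1,\dots,r_q-ty_q),\qquad t\in[0,n],
\]
of dimension at most $d$. Thus, $\nabla_1^nF(0)\le\om^\cm_{n;d}(f;\ep)$. Reversing the direction of the segment changes the sign of $\nabla_1^nF(0)$, so the same bound holds for its absolute value.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:Ts}]
We keep the above notation. After a change of the sign of $f$ if necessary, $f^{(n)}(x)=cx^{\al-n}$ with $c\ge0$. Note that
\begin{equation}\label{eq:pow}
\sum x_j^\al\le\ep^\al\max(1,p^{1-\al}),\qquad\sum y_j^\al\le\ep^\al\max(1,q^{1-\al}).
\end{equation}

For even $n$, the bounds follow from \eqref{eq:even} and \eqref{eq:pow}, because $\nabla_x^nf(0)=x^\al\nabla_1^nf(0)$ and $p+q\le d$. They are attained at \eqref{eq:si} with equal $x_j$'s and equal $y_j$'s, where $p=q=1$ if $\al\ge1$ and $(p,q)=(\lfloor d/2\rfloor,\lceil d/2\rceil)$ if $\al<1$. For $\ep=1/n$, the last entry in \eqref{eq:si} may be dropped.

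For odd $n$, put $z_j:=r_j-ty_j>0$ and $\beta:=\frac{n-\al}{n-1}$. Since $\sum z_j\le1-t\ep$, H\"older's inequality yields
\[
\ep^n\le\Big(\sum y_j^nz_j^{\al-n}\Big)\Big(\sum z_j^\beta\Big)^{n-1}
\le\Big(\sum y_j^nz_j^{\al-n}\Big)(1-t\ep)^{n-\al}\max(1,q^{\al-1}).
\]
As $p,q\le d-1$, it follows from \eqref{eq:odd} and \eqref{eq:pow} that, with $D:=(d-1)^{1-\al}$,
\[
F^{(n)}(t)\le c\,\big[\max(1,D)\,\ep^\al t^{\al-n}-\min(1,D)\,\ep^n(1-t\ep)^{\al-n}\big].
\]
This is an equality for $\rho_t=\diag(1-x,\frac x{d-1},\dots,\frac x{d-1})$, where $x=t\ep$ if $\al\le1$ and $x=1-t\ep$ if $\al\ge1$. The $f$-entropy of this matrix is $\Delta_{f;d}(x)$ plus a constant. It remains to use \eqref{eq:mvt} for both directions of the segment.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mixed}]
For $1\le\al<2$ we have $f_\al''(x)=c_\al\int_0^\infty(x+s)^{-2}s^{\al-1}ds$, where $c_\al>0$ and $c_1=1$. Integrate this twice from $x=1$, using monotone convergence at $x=0$. Since differences of order $n\ge2$ annihilate affine functions, we get
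\begin{equation}\label{eq:logdet}
\nabla_{X_1}\cdots\nabla_{X_n}\tr f_\al(A)=-c_\al\int_0^\infty\nabla_{X_1}\cdots\nabla_{X_n}\ln\det(sI+A)\,s^{\al-1}ds
\end{equation}
whenever all the matrices $A+\sum_{i\in U}X_i$ are positive semidefinite. Such representations were used for Jensen divergences in \cite{virosztek,sra}.

(i) By continuity in $\al$, wlog $\al<2$. Put $F(A):=\tr f(A)$ and $\phi(x,y):=f(x+y)-f(x)-f(y)$. We first show that
\begin{equation}\label{eq:pos}
0\le\nabla_P\nabla_QF(A)\le\phi(\tr P,\tr Q)\qquad\text{for }A,P,Q\ge0.
\end{equation}
Let $P':=(sI+A)^{-1/2}P(sI+A)^{-1/2}$, and define $Q'$ similarly. Then
\[
-\nabla_P\nabla_Q\ln\det(sI+A)=\ln\frac{\det(I+P')\det(I+Q')}{\det(I+P'+Q')}.
\]
This is nonnegative, because
\[
\frac{\det(I+P'+Q')}{\det(I+P')}=\det\big(I+Q'^{1/2}(I+P')^{-1}Q'^{1/2}\big)\le\det(I+Q').
\]
On the other hand, Ky Fan's majorization $\la(P'+Q')\prec\la(P')+\la(Q')$ and the concavity of the logarithm give Fiedler's inequality \cite{fiedler}
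\[
\det(I+P'+Q')\ge\prod_j\big(1+\la_j(P')+\la_j(Q')\big).
\]
The ratio $(1+x)(1+y)/(1+x+y)$ is nondecreasing in $x\ge0$ and in $y\ge0$. By \eqref{eq:eig} with $b=0$, we have $\la_j(P')\le\la_j(P)/s$ and $\la_j(Q')\le\la_j(Q)/s$. So, \eqref{eq:logdet} and its scalar case give
\[
0\le\nabla_P\nabla_QF(A)\le\sum_j\phi\big(\la_j(P),\la_j(Q)\big).
\]
Further,
\[
\phi(x,y)=\al\int_0^1\!\!\int_0^1\frac{xy}{vx+wy}\,(vx+wy)^{\al-1}\,dv\,dw.
\]
The first factor of the integrand is concave and homogeneous of degree $1$ in $(x,y)$, hence superadditive. The second factor is nondecreasing. Thus $\phi$ is superadditive, and \eqref{eq:pos} follows.

Now split $X$ and $Y$ into their positive and negative parts, as in \cite{AF} and \cite[Section~7]{aud14}. Using twice the identity $\nabla_XF(A)=\nabla_{X_+}F(A)-\nabla_{X_-}F(A+X)$, we get
\begin{align*}
\nabla_X\nabla_YF(\rho)={}&\nabla_{X_+}\nabla_{Y_+}F(\rho)+\nabla_{X_-}\nabla_{Y_-}F(\rho+X+Y)\\
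&-\nabla_{X_+}\nabla_{Y_-}F(\rho+Y)-\nabla_{X_-}\nabla_{Y_+}F(\rho+X).
\end{align*}
By \eqref{eq:pos}, each of the four differences on the right lies in $[0,\phi(\ep,\delta)]$. This proves \eqref{eq:mixed2}. Equality holds for $\rho=\diag(0,\ep+\delta,1-\ep-\delta)$, $X=\diag(\ep,-\ep,0)$, and $Y=\diag(\delta,-\delta,0)$.

(ii) \emph{The commuting case.} Let $x,x_1,\dots,x_n$ be real numbers such that the least of the sums $x+\sum_{i\in U}x_i$, say $x_*$, is nonnegative. Since $f_1''(x)=\int_0^\infty e^{-tx}dt$ and $x\mapsto\ln(1-e^{-tx})$ is concave,
\[
|\nabla_{x_1}\cdots\nabla_{x_n}f_1(x)|=\int_0^\infty e^{-tx_*}\prod_{i=1}^n\big(1-e^{-t|x_i|}\big)\frac{dt}{t^2}\le\frac{\gamma_n}n\sum_{i=1}^n|x_i|.
\]
Summing over the diagonal entries, we get the first inequality in \eqref{eq:mixed}. The second holds because $\gamma_n\le\gamma_3<1$ and $2^n\ge n^2-1$.

For the other two inequalities, put $A:=\rho+\frac12\sum X_i$. For $\xi\in\{-1,1\}^n$, put $M_\xi:=\frac12\sum\xi_iX_i$ and $\chi(\xi):=\xi_1\cdots\xi_n$. Admissibility means that $A+M_\xi\in\D_d$ for all $\xi$, and the mixed difference is, up to its sign,
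\[
\Gamma:=\sum_\xi\chi(\xi)\tr f_1(A+M_\xi).
\]

\emph{The lower bound.} We place the signs $\xi_i$ on the edges of a cycle, so that the spectrum depends only on their product. Encoding parity in a sparse matrix is a familiar device in quantum query complexity; cf.\ \cite{BACS,MS}.

Take orthonormal vectors $e_0,e_1,\dots,e_n$, write $e_{n+1}:=e_1$, and let
\[
A:=(1-n\ep)e_0e_0^*+\ep\sum_{i=1}^ne_ie_i^*,\qquad X_i:=\ep(e_ie_{i+1}^*+e_{i+1}e_i^*).
\]
Then $\frac12\|X_i\|_1=\ep$. On the span of $e_1,\dots,e_n$ we have $A+M_\xi=\frac\ep2(2I+Z+Z^*)$, where the unitary operator $Z\colon e_i\mapsto\xi_ie_{i+1}$ has the characteristic polynomial $z^n-\chi(\xi)$. So, the eigenvalues of this block are $\ep(1+\cos\theta)$, where $\theta$ runs over the solutions of $e^{in\theta}=\chi(\xi)$ in $[0,2\pi)$. In particular, $A+M_\xi\in\D_d$.

The trace of the block does not depend on $\xi$. Therefore, with $G(\theta):=f_1(2+2\cos\theta)$,
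\[
\Gamma=2^{n-1}\,\frac\ep2\,\Big(\sum_{e^{in\theta}=1}G(\theta)-\sum_{e^{in\theta}=-1}G(\theta)\Big).
\]
Since $\ln(2+2\cos\theta)=\sum_{k\ne0}(-1)^{k-1}e^{ik\theta}/|k|$, the Fourier coefficients of $G$ are $\hat G(\pm k)=2(-1)^k/(k(k^2-1))$ for $k\ge2$. The last difference of sums equals $2n\sum\hat G(jn)$, with the sum over all odd integers $j$. Hence
\[
|\Gamma|=2^{n+1}\ep\sum_{j=1,3,5,\dots}\frac1{j(j^2n^2-1)}\ge\frac{2^{n+1}}{n^2-1}\,\ep.
\]

\emph{The upper bound.} Take any admissible tuple with $\frac12\|X_i\|_1\le\ep$. For $s>0$, put $K_{\xi,s}:=(sI+A)^{-1/2}M_\xi(sI+A)^{-1/2}$. Since $A\ge\pm M_\xi$, inequality \eqref{eq:eig} applies to $\pm M_\xi$ with $a=s$ and $b=1$. In particular, the spectrum of $K_{\xi,s}$ lies in $(-1,1)$.

For $y\in(0,1)$, let $N^\pm_{\xi,s}(y)$ be the number of the eigenvalues of $\pm K_{\xi,s}$ exceeding $y$. By \eqref{eq:eig}, the inequality $\la_j(\pm K_{\xi,s})>y$ implies $s<\frac{1-y}y\la_j(\pm M_\xi)$. As $\tr M_\xi=0$ and $\|M_\xi\|_1\le n\ep$, it follows that
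\begin{equation}\label{eq:count}
\int_0^\infty N^\pm_{\xi,s}(y)\,ds\le\frac{1-y}y\,\tr(M_\xi)_\pm\le\frac{1-y}y\,\frac{n\ep}2.
\end{equation}

Let $m:=\lfloor n/2\rfloor$ and
\[
R(x):=\Big(\frac1{m^2}\sum_{k=0}^{m-1}(2k+1)L_k(-x)\Big)^2,
\]
where the $L_k$ are the Legendre polynomials with $L_k(1)=1$. Then $\deg R\le n-2$, $R(-1)=1$, and $\int_{-1}^1R=2/m^2$. Consequently, the function
\[
E(x):=-\int_0^x\frac{yR(y)}{1+y}\,dy\qquad(-1<x<1)
\]
differs from $\ln(1+x)$ by a polynomial of degree less than $n$. The matrix $K_{\xi,s}$ is linear in $\xi$, and $\chi$ is orthogonal to all polynomials in $\xi$ of degree less than $n$. So, by \eqref{eq:logdet},
\[
\Gamma=-\int_0^\infty\sum_\xi\chi(\xi)\tr E(K_{\xi,s})\,ds.
\]
Also,
\[
|\tr E(K_{\xi,s})|\le\int_0^1\big(|E'(y)|N^+_{\xi,s}(y)+|E'(-y)|N^-_{\xi,s}(y)\big)\,dy
\]
and $\frac{1-y}y|E'(\pm y)|\le R(\pm y)$. Now \eqref{eq:count} gives $|\Gamma|\le2^n\,\frac{n\ep}2\int_{-1}^1R=2^nn\ep/m^2$, as claimed.
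\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:convex}]
(i) The inequality $W\le\om^\cm_{2;d}(f;\ep)$ is seen from the following two choices, padded with zeros:
\begin{gather*}
\rho=\diag(x,1-x),\quad X=\diag(\ep,-\ep);\\
\rho=\diag(1,0,\dots,0),\quad X=\diag(-\ep,\ep/k,\dots,\ep/k).
\end{gather*}
Indeed, by convexity, each diagonal entry makes a nonnegative contribution to $\nabla_X^2\tr f(\rho)$.

For the upper bound, wlog $f\in C^2[0,1]$, by uniform approximation. Take any $\rho$ and $X$ as in the definition of $\om_{2;d}$. Then
\[
\nabla_X^2\tr f(\rho)=\int_0^1J(y)f''(y)\,dy,\quad\text{where}\quad J(y):=\nabla_X^2\tr(\rho-yI)_+.
\]
Here $J\ge0$, by the convexity of $A\mapsto\tr A_+$, and $J(y)=0$ for $y\ge1$. For $\si\in\D_d$ and $y\in[0,1]$, we have $\max(0,1-dy)\le\tr(\si-yI)_+\le1-y$. Hence
\begin{equation}\label{eq:J1}
J(y)\le2\min(dy,1-y)\qquad(0\le y\le1).
\end{equation}
Moreover,
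\begin{equation}\label{eq:J2}
\int_0^1J=\tr X^2\le2\ep^2,\qquad\int_0^1J(y)\frac{dy}y\le4\ep\ln2,\qquad\int_0^1|J'|\le4\ep.
\end{equation}
The first relation comes from the function $x^2/2$. The second is the case $n=2$, $\al=1$ of \eqref{eq:Ts}, because $x\ln x=x+\int_0^1((x-y)_+-x)\frac{dy}y$. For the third, let $N_\si(y)$ be the number of the eigenvalues of $\si$ exceeding $y$. Then $J'=2N_{\rho+X}-N_\rho-N_{\rho+2X}$ almost everywhere, and, by \cite[(IV.62)]{bhatia},
\[
\int_0^1|N_\si-N_{\si'}|\le\sum_j|\la_j(\si)-\la_j(\si')|\le\|\si-\si'\|_1\qquad(\si,\si'\in\D_d).
\]

To control $f''$, we use the identity
\begin{equation}\label{eq:tent}
\nabla_h^2f(x)=\int_x^{x+2h}\big(h-|y-x-h|\big)f''(y)\,dy.
\end{equation}
Let $k_*$ be the largest power of $3$ not exceeding $d-1$, so that $d\le3k_*$. Put $a:=\ep/(2k_*)$ and $b:=1-\ep/2$. By \eqref{eq:J1} and \eqref{eq:tent},
\[
\int_0^aJf''\le2d\,\nabla^2_{\ep/k_*}f(0)\le6W,\qquad\int_b^1Jf''\le2\nabla_\ep^2f(1-2\ep)\le2W.
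\]

Cover $[a,b]$ by the nonoverlapping intervals
\[
\Big[\frac\ep{2k},\frac{3\ep}{2k}\Big]\quad(k=1,3,9,\dots,k_*)\qquad\text{and}\qquad\big[(j+\tfrac12)\ep,(j+\tfrac32)\ep\big]\quad(j=1,2,\dots).
\]
For each of these intervals $Q$ we have $\int_{Q\cap[a,b]}f''\le2W/\ep$. This follows from \eqref{eq:tent} with $(x,h)=(0,\ep/k)$ or $(x,h)=(\min(j\ep,1-2\ep),\ep)$, respectively. Also,
\[
\max_QJ\le\frac1{|Q|}\int_QJ+\int_Q|J'|,\qquad\text{and}\qquad\frac1{|Q|}\le\frac3{2y}+\frac1\ep\quad\text{for }y\in Q.
\]
Summing over $Q$ and using \eqref{eq:J2}, we obtain
\[
\int_a^bJf''\le\frac{2W}\ep\,(6\ep\ln2+2\ep+4\ep)\le21\,W.
\]
Altogether, $\int_0^1Jf''\le29W$.

(ii) \emph{The case $n=2$.} By part (i), $C_2\le29$. Take $\ep\in(0,1/\sqrt5]$ and the convex function
\[
f(x):=x^2+g(x),\qquad g(x):=\frac{\ep^2}{2\pi^2}\cos\frac{2\pi(x-1/2)}\ep.
\]
As $g$ is $\ep$-periodic and $|g''|\le2$, for $|h|\le\ep$ we have
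\[
|\nabla_h^2g|\le2\min(|h|,\ep-|h|)^2\le2|h|(\ep-|h|).
\]
So, $0\le\nabla_h^2f\le2\ep|h|$, whence $\om^\cm_{2;d}(f;\ep)\le4\ep^2$ for all $d$. On the other hand, the density matrices
\[
\rho+kX:=\begin{pmatrix}(1+\ep)/2&(k-1)\ep\\(k-1)\ep&(1-\ep)/2\end{pmatrix}\qquad(k=0,1,2)
\]
have the eigenvalues $(1\pm\ep)/2$ for $k=1$ and $(1\pm\sqrt5\,\ep)/2$ for $k=0,2$. Therefore,
\[
\nabla_X^2\tr f(\rho)=4\ep^2\Big(1+\frac{1+\cos(\pi\sqrt5)}{2\pi^2}\Big)>1.08\cdot4\ep^2.
\]

\emph{The case $n\ge3$.} We shall use a lacunary trigonometric sum $g$, whose scalar differences are small, and a rank-one perturbation for which the contributions of all the frequencies of $g$ add up.

Fix a natural number $m$. Following Fournier's version \cite{fournier} of the Rudin--Shapiro construction, put $P_0:=0$, $Q_0:=1$, and
\[
P_k:=P_{k-1}+m^{-1/2}z^{3^k}Q_{k-1},\qquad Q_k:=Q_{k-1}-m^{-1/2}z^{-3^k}P_{k-1}\qquad(k=1,\dots,m).
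\]
By induction, the exponents of $z$ in $P_k$ lie in $[1,3^k]$, those in $Q_k-1$ lie in $[1-3^k,-1]$, and $|P_k|^2+|Q_k|^2=(1+1/m)^k$ for $|z|=1$. So, the polynomial $\psi:=P_m/2$ satisfies $|\psi|\le\sqrt e/2<1$ on the closed unit disk. Its coefficient of $z^{3^k}$ is $1/(2\sqrt m)$ for each $k=1,\dots,m$.

For $L\ge\pi$, let $\tau_k:=3^kL+\pi$ and $g(x):=\sum_{k=1}^mi\,e^{-i\tau_kx}/\tau_k$. Since $\tau_{k+1}\ge2\tau_k$, for all real $x$ and $h$ we have
\begin{equation}\label{eq:zyg}
|\nabla_h^ng(x)|\le2^{n-2}\sum_{k=1}^m\frac{\min(4,\tau_k^2h^2)}{\tau_k}\le2^{n+1}|h|.
\end{equation}

For real $t$ and complex $\zeta$ with $|\zeta|=1$, consider
\[
G_{t,\zeta}(z):=\frac1{z-t+i+i\zeta\psi(e^{iLz})}\qquad(\operatorname{Im}z\ge0).
\]
The denominator has a positive imaginary part, and $iyG_{t,\zeta}(iy)\to1$ as $y\to\infty$. By the Nevanlinna representation, $G_{t,\zeta}(z)=\int\frac{\nu_{t,\zeta}(dx)}{z-x}$ for $\operatorname{Im}z>0$, where $\nu_{t,\zeta}$ is the probability measure with density $-\frac1\pi\operatorname{Im}G_{t,\zeta}(x)$. Put $H_\zeta(t):=\int g'\,d\nu_{t,\zeta}$.

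Expand $G_{t,\zeta}(x)$ in powers of $\zeta$. We see that the average of $\bar\zeta H_\zeta(t)$ over the unit circle is
\[
\frac1{2\pi}\int_{\mathbb R}\frac{g'(x)\psi(e^{iLx})}{(x-t+i)^2}\,dx.
\]
By residues, $\int_{\mathbb R}e^{-isx}(x-t+i)^{-2}dx$ equals $-2\pi se^{-s-ist}$ for $s>0$ and $0$ for $s\le0$. The frequencies occurring here are $s=(3^k-j)L+\pi$ with integers $j$, and only those with $j=3^k$ survive as $L\to\infty$. So, the average converges to $-\frac\pi2e^{-\pi}\sqrt m\,e^{-i\pi t}$, uniformly in $t$.

The functional $\Lambda H:=\int_0^1\nabla_1^{n-1}H(t)\,dt$ has absolute value $2^n/\pi$ at the function $t\mapsto e^{-i\pi t}$. As $e^{-\pi}/2>1/50$, we can fix $L$ and $\zeta$ so that
\[
|\Lambda H_\zeta|>2^n\sqrt m/50.
\]

Now approximate $\nu_{0,\zeta}$ weakly by finitely supported probability measures. Each of them is the spectral measure of some Hermitian matrix $A$ at some unit vector $v$. If $G$ is its Cauchy transform, then, by the resolvent identity, the spectral measure of $A+tvv^*$ at $v$ has the Cauchy transform $G/(1-tG)$. The latter converges to $G_{t,\zeta}$ in the open upper half-plane, so these spectral measures converge weakly to $\nu_{t,\zeta}$. Thus,
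\[
\frac d{dt}\tr g(A+tvv^*)=\langle v,g'(A+tvv^*)v\rangle\longrightarrow H_\zeta(t)
\]
boundedly, and so $\nabla^n_{vv^*}\tr g(A)\to\Lambda H_\zeta$. It follows that, for some $A$ and $v$ and for some $g_0\in\{\operatorname{Re}g,\operatorname{Im}g\}$,
\[
|\nabla^n_{vv^*}\tr g_0(A)|>2^n\sqrt m/100.
\]
Translating $A$ and $g_0$ simultaneously, we may assume that $A\ge0$. The bound \eqref{eq:zyg} still holds for $g_0$.

Finally, let $\ep:=1/(n+\tr A)$ and
\[
\rho:=\ep\,(A\oplus n),\qquad X:=\ep\,\big(vv^*\oplus(-1)\big),\qquad f(x):=\ep g_0(x/\ep)+cx^2,
\]
with $c$ so large that $f$ is convex. Then $\rho$ and $\rho+nX$ are density matrices of some dimension $d$, and $\frac12\|X\|_1=\ep$. The term $cx^2$ does not affect differences of order $n\ge3$. So, by \eqref{eq:zyg},
\[
\om^\cm_{n;d}(f;\ep)\le2^{n+2}\ep,\qquad\text{whereas}\qquad\om_{n;d}(f;\ep)\ge2^n\Big(\frac{\sqrt m}{100}-2\Big)\ep.
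\]
Since $m$ is arbitrary, $C_n=\infty$.
\end{proof}

\end{document}
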